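# Exact Convex Relaxation in Resistive Power Networks with Nonlinear Batteries of Bounded Throughput

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much battery physics can a dynamic optimal power flow problem contain and still have an exact convex relaxation? We study resistive networks with monotone convex costs and no line limits. Each bus either allows load over-satisfaction, or has curtailable generation and a voltage cap no lower than those of its neighbors. A battery may have any smooth open-circuit voltage curve of positive slope, a series resistance, and charge recovery with a log-convex memory kernel. It operates below its maximum-power current. We prove that a convex relaxation is exact on every topology if each battery satisfies $J\sqrt\kappa\le 2\sin(\pi/(4T))$. Here $T$ is the number of periods, $J$ bounds the charge moved in one period, and $\kappa$ is an explicit curvature constant. Ideal batteries have $\kappa=0$, which recovers the theorem of Lou and Tan. If the right-hand side is multiplied by any constant greater than one, the condition admits batteries for which the problem is NP-hard.**

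## I. INTRODUCTION

Batteries let a direct current grid serve its peak demand with energy generated earlier. Network optimization usually treats a battery as a linear accumulator of energy. A real cell stores charge, and its voltage depends on that charge. The resistive loss at a given power therefore depends on the state of the cell. Charge also diffuses inside the cell, so the available charge depends on the whole history of operation. These effects add nonconvexity across time to the nonconvexity of the Optimal Power Flow (OPF) problem.

Lou and Tan [1, Theorem 1] proved that a Second Order Cone Programming (SOCP) relaxation solves the dynamic OPF problem in resistive networks. They assume load over-satisfaction and linear batteries that may leak charge freely. For a single period, Gan and Low [2] and Li et al. [3] replaced over-satisfaction by conditions on the voltage caps and the lower injection bounds.

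On the storage side, Murgovski et al. [4] convexified capacitors and batteries with an affine voltage curve by using energy as the state. Haessig [5] unified loss models that are convex in each period. Recent results on lossy storage [6], [7] concern simultaneous charging and discharging. Monotonicity of battery models was used for fast charging in [8]. To our knowledge, no exactness theorem for dynamic OPF allows a general voltage curve, with or without diffusion.

In this paper, we show that a battery can respond concavely to its entire power schedule even though its one-period energy update is not concave. The contributions are as follows:

1) We extend the theorem of [1] to nonlinear batteries with memory (Theorem 1). Under Assumptions 1 and 2, it suffices that the rated throughput $TJ$ be at most about $\pi/(2\sqrt\kappa)$. This can be checked before solving the problem.
2) We show that the constant $\pi/2$ is optimal unless P = NP (Theorem 2). For resistive batteries without memory and small $J$, the throughputs that guarantee exactness and NP-hardness differ asymptotically by at most the squared ratio of the highest to the lowest open-circuit voltage, for a worst-case initial charge.
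3) We evaluate the condition for convex, S-shaped and power-law voltage curves.

## II. SYSTEM MODELS AND PROBLEM FORMULATIONS

The network has a bus set $\mathcal N$ and a line set $\mathcal E$. Bus $i$ has neighbors $\Omega_i$, and line $(i,j)$ has conductance $Y_{ij}=Y_{ji}>0$. The periods $t=1,\dots,T$ have unit length. Let $p_i(t)$ be generation minus demand, and let $r_i(t)$ be the power drawn by the battery at bus $i$. The network constraints are

$$I_i(t)=\sum_{j\in\Omega_i}Y_{ij}\big(V_i(t)-V_j(t)\big),\qquad V_i(t)I_i(t)=p_i(t)-r_i(t), \tag{1}$$

$$0<\underline V_i\le V_i(t)\le\overline V_i,\qquad \underline p_i(t)\le p_i(t)\le\overline p_i(t), \tag{2}$$

where the upper bounds are finite.

*Assumption 1:* For each $i$ and $t$, either $\underline p_i(t)=-\infty$, or $\underline p_i(t)\le0$ and $\overline V_i\ge\overline V_j$ for all $j\in\Omega_i$.

The first alternative is the over-satisfaction of [1]. The second follows [2], [3] and permits fixed loads.

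We describe one battery and drop the bus index. It starts at rest with available charge $c(0)=c^0\in[0,C]$. In period $t$, a constant current $q(t)$ moves the available charge from $m(t)$ to $c(t)$. Diffusion acts between periods through a kernel $k$:

$$m(t)=c^0+\sum_{l=1}^{t-1}k(t-l)q(l),\qquad c(t)=m(t)+q(t). \tag{3}$$

Let $U$ be the open-circuit voltage curve, let $E(c)=\int_0^cU$, and let $R\ge0$ be the series resistance. The power and the available energy are

$$r(t)=E(c(t))-E(m(t))+Rq(t)^2,\qquad b(t)=E(c(t)). \tag{4}$$

Given $\underline c(t)\in[0,C]$, $\underline r\le0\le\overline r$ and $J>0$, the operating limits are

$$\underline c(t)\le c(t)\le C,\qquad \underline r\le r(t)\le\overline r,\qquad |q(t)|\le J. \tag{5}$$

*Assumption 2:* Let $\underline U$ and $\overline U$ be the minimum and maximum of $U$ on $\mathcal I=[-J,C+J]$.

a) On a neighborhood of $\mathcal I$, the curve $U$ is positive and three times continuously differentiable, and either $U'>0$ or $U$ is constant.

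b) The kernel is positive and nonincreasing, $k(0)=1$, and $k(n)^2\le k(n-1)k(n+1)$ for $n\ge1$.

c) $\theta:=2RJ/\underline U<1$ and $\max\{-\underline r,\overline r\}\le\underline UJ-RJ^2$.

Part b) holds for $k(n)=\sum_lw_l\rho_l^n$ with $w_l\ge0$, $\sum_lw_l=1$ and $0<\rho_l\le1$. Such kernels arise in the kinetic battery model [9] and in diffusion models [10]. We call a battery *memoryless* if $k\equiv1$, and *ideal* if also $U\equiv1$ and $R=0$. Part c) says that the rated power is available at a current of at most $J$, which lies below the maximum-power current. A bus without storage has an ideal battery with $\underline r=\overline r=0$.

Let $f$ be convex and nondecreasing, and let $h$ be convex and nonincreasing, both real valued. The dynamic OPF problem is

$$\begin{aligned}&\text{minimize }&&\sum_{t,i}V_i(t)I_i(t)+f(\mathbf p)+h(\mathbf b)\\&\text{subject to }&&(1)\text{–}(5)\text{ for all buses and periods},\\&\text{variables: }&&\mathbf V,\mathbf I,\mathbf p,\mathbf r,\mathbf q,\mathbf m,\mathbf c,\mathbf b.\end{aligned}\tag{6}$$

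## III. CONVEX RELAXATION AND EXACTNESS

### A. The relaxation

We first write the memory as an average of past charge levels.

*Lemma 1:* There are weights $g(t,s)\ge0$ with $\sum_{s=0}^{t-1}g(t,s)=1$ such that (3) is equivalent to

$$m(t)=\sum_{s=0}^{t-1}g(t,s)c(s),\qquad c(t)=m(t)+q(t).$$

*Proof:* Define $g_n$ by $k(n)=\sum_{l=1}^ng_lk(n-l)$ for $n\ge1$. Kaluza's theorem [11] states that all $g_n$ are nonnegative if $k$ is positive and log-convex with $k(0)=1$. Since $k$ is nonincreasing, $\sum_{l\le n}g_l\le1$. Substitution in (3) gives $m(t)-c^0=\sum_{l=1}^{t-1}g_l\,(c(t-l)-c^0)$. Take $g(t,s)=g_{t-s}$ for $s\ge1$ and $g(t,0)=1-\sum_{l<t}g_l$. Both recursions determine $(\mathbf m,\mathbf c)$ uniquely from $\mathbf q$, so they are equivalent. ■

Fix $m\in[0,C]$. By Assumption 2c), the map $q\mapsto E(m+q)-E(m)+Rq^2$ has a positive derivative on $[-J,J]$, and its range contains $[\underline r,\overline r]$. Hence each $r\in[\underline r,\overline r]$ determines one $q\in[-J,J]$. Write $S(m,r)=m+q$. By the implicit function theorem, $S$ is twice continuously differentiable, with

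$$S(m,0)=m,\qquad \partial_rS>0,\qquad \partial_mS=\frac{U(m)+2Rq}{U(m+q)+2Rq}>0.$$

The *saturated response* to a schedule $\mathbf r$ discards the power that would overfill the battery. It starts from $\hat c(0)=c^0$ and follows

$$\hat m(t)=\sum_{s<t}g(t,s)\hat c(s),\qquad \hat c(t)=\min\{C,S(\hat m(t),r(t))\},\qquad \hat b(t)=E(\hat c(t)). \tag{7}$$

Let $\mathcal D_0=[\underline r,\overline r]^T$ and $\mathcal D_t=\{\mathbf r\in\mathcal D_{t-1}:\hat c(t)\ge\underline c(t)\}$. Then $\hat c(t)$ is defined, Lipschitz and nondecreasing on $\mathcal D_{t-1}$. Raising a schedule in $\mathcal D_T$ within the rate limits keeps it in $\mathcal D_T$.

As in [1], let $X_i$ stand for $V_i^2$ and $W_{ij}=W_{ji}$ for $V_iV_j$. The relaxation is

$$\begin{aligned}&\text{minimize }&&\sum_{t,i}\sum_{j\in\Omega_i}Y_{ij}\big(X_i(t)-W_{ij}(t)\big)+f(\mathbf p)+h(\hat{\mathbf b}(\mathbf r))\\&\text{subject to }&&\sum_{j\in\Omega_i}Y_{ij}\big(X_i(t)-W_{ij}(t)\big)\le p_i(t)-r_i(t),\\&&&W_{ij}(t)^2\le X_i(t)X_j(t),\qquad \underline V_i^2\le X_i(t)\le\overline V_i^2,\\&&&\underline p_i(t)\le p_i(t)\le\overline p_i(t),\qquad \mathbf r_i\in\mathcal D_{i,T},\\&\text{variables: }&&\mathbf X,\mathbf W,\mathbf p,\mathbf r.\end{aligned}\tag{8}$$

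Next, we define the curvature constant of a battery. Set $\kappa=0$ if $U$ is constant. Otherwise, with maxima taken over $\mathcal I$ and $x^+=\max\{x,0\}$, let

$$K_1=\max(U'')^+,\qquad K_2=\max(UU'^2)\cdot\max\big((U/U')''\big)^+,\qquad K_3=\max\big((U^3)''\big)^+.$$

With $k(n)=0$ for $n<0$, the memory enters through

$$L=\max_{t\le T}\sum_{s<t}g(t,s)\Big(\sum_{l=1}^{t-1}|k(s-l)-k(t-l)|\Big)^2,\qquad M=\frac{LK_2}{2R},\qquad \chi=\frac{LK_3J^2}{2\underline U^3}.$$

We read $M=0$ if $LK_2=0$, and $M=\infty$ if $R=0<LK_2$. Finally,

$$\kappa=\frac{(1+\theta)(1+\chi)^T}{\underline U^2}\left(\frac{\overline UK_1}{1-\theta}+M\right). \tag{9}$$

A memoryless battery has $L=M=\chi=0$, so $\kappa=\frac{1+\theta}{1-\theta}\,\overline UK_1/\underline U^2$.

*Theorem 1:* Suppose that Assumptions 1 and 2 hold and that every battery satisfies

$$J\sqrt\kappa\le2\sin\frac{\pi}{4T}. \tag{10}$$

Then (8) is a convex problem. It is feasible if and only if (6) is, and the two optimal values are equal. Every optimal solution of (8) that minimizes $\sum_{t,i}(p_i(t)+|r_i(t)|)$ over the optimal set gives an optimal solution of (6), with $V_i(t)=\sqrt{X_i(t)}$ and $\mathbf c=\hat{\mathbf c}$.

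Section III-B proves convexity, which is the main step. Section III-C completes the proof.

### B. Concavity of the battery response

Let $a=U'/U$ and $D(u,v)=U(u)-U(v)-U'(v)(u-v)$. Dots denote derivatives with respect to a scalar parameter.

*Lemma 2:* Let $m$ be twice differentiable and $r$ affine in the parameter. Put $c=S(m,r)$, $q=c-m$, $y=\dot c/U(c)$ and $z=\dot m/U(m)$. Then

$$(U(c)+2Rq)\big(\ddot c+a(c)\dot c^2\big)=(U(m)+2Rq)\big(\ddot m+a(m)\dot m^2\big)-2RG, \tag{11}$$

where

$$G=U(c)U(m)(y-z)^2-U(c)D(m,c)\,y^2-U(m)D(c,m)\,z^2. \tag{12}$$

*Proof:* Differentiating $E(c)-E(m)+Rq^2=r$ twice gives (11) with

$$G=(\dot c-\dot m)^2-q\big(a(c)\dot c^2-a(m)\dot m^2\big).$$

This equals (12), because

$$(\dot c-\dot m)^2=U(c)U(m)(y-z)^2+\big(U(c)-U(m)\big)\big(U(c)y^2-U(m)z^2\big).\quad■$$

Where $U$ is convex, $G$ can be negative. We compensate by rescaling the charge differently in every period.

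*Lemma 3:* Under Assumption 2 and (10), the set $\mathcal D_T$ is convex and every $\hat b(t)$ is concave on it.

*Proof:* If $U$ is constant, then $S(m,r)$ is $m$ plus a concave function of $r$, and the claim follows from (7) by induction. Assume that $U'>0$, and define

$$\omega=\frac{\pi}{2T},\qquad A_t=\frac{\underline U^2}{(1+\theta)(1+\chi)^t},\qquad P_t=A_t\sin\omega\,\cot(t\omega).$$

Then $P_1\ge\dots\ge P_T=0$. Let $\phi_t$ be a function with $\phi_t'>0$ and

$$\phi_t''/\phi_t'=\gamma_t:=a+2RP_t/U^3 .$$

We prove by induction that $\mathcal D_{t-1}$ is convex and that $x_t=\phi_t(\hat c(t))$ is concave on it. This makes $\mathcal D_t$ convex. It also proves the lemma, since $E''/E'=a\le\gamma_t$ implies that $E\circ\phi_t^{-1}$ is increasing and concave.

We have $x_t=\min\{\phi_t(C),F(x_1,\dots,x_{t-1},r(t))\}$, where

$$F=\phi_t(c),\qquad c=S(m,r),\qquad m=\sum_{s<t}g(t,s)c_s,$$

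with $c_0=c^0$ and $c_s=\phi_s^{-1}(x_s)$ for $s\ge1$. The function $F$ is nondecreasing in each $x_s$. We show that its Hessian is negative semidefinite at every point produced by a schedule in $\mathcal D_{t-1}$. To do so, we differentiate along an arbitrary straight line in the arguments of $F$ through such a point.

*Step 1: Diffusion.* Let $t\ge2$. The currents $\hat q=\hat c-\hat m$ satisfy $|\hat q|\le J$, since saturation only reduces a positive current to $C-\hat m\ge0$. By Lemma 1,

$$c_s-m=\sum_{l=1}^{t-1}\big(k(s-l)-k(t-l)\big)\hat q(l).$$

Write $\langle\cdot\rangle$ for the average over $s$ with weights $g(t,s)$. Then $\langle c_s\rangle=m$ and $\langle(c_s-m)^2\rangle\le LJ^2$. Taylor's theorem gives

$$\langle U(c_s)^3\rangle\le(1+\chi)U(m)^3,\qquad \Big\langle\frac1{a(c_s)}\Big\rangle\le\frac1{a(m)}+\frac{LJ^2}{2}\max\big((U/U')''\big)^+ .$$

Using $1/(u+v)\ge1/u-v/u^2$ and $a^2=UU'^2/U^3$, the second bound yields

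$$\frac{1}{\langle1/a(c_s)\rangle}\ge a(m)-\frac{RMJ^2}{U(m)^3}.$$

For $s\ge1$ we have $\ddot c_s=-\gamma_s(c_s)\dot c_s^2\le-\gamma_{t-1}(c_s)\dot c_s^2$, and $c_0$ is constant. Apply the Cauchy–Schwarz inequality separately to the two terms of $\gamma_{t-1}$:

$$-\ddot m\ge\left(\frac1{\langle1/a(c_s)\rangle}+\frac{2RP_{t-1}}{\langle U(c_s)^3\rangle}\right)\dot m^2 .$$

Since $A_{t-1}/(1+\chi)=A_t$, it follows that

$$\ddot m+a(m)\dot m^2\le-\frac{2R\tilde P\,\dot m^2}{U(m)^3},\qquad \tilde P=A_t\sin\omega\,\cot((t-1)\omega)-\frac{MJ^2}{2}. \tag{13}$$

For $t=1$, the level $m=c^0$ is constant, and the inequality in (13) holds with $\tilde P=0$.

*Step 2: Resistance.* Put $\xi_c=1+2Rq/U(c)$ and $\xi_m=1+2Rq/U(m)$. Since $U$ is increasing, $1-\theta\le\xi_c\le\xi_m\le1+\theta$ for either sign of $q$. By (11) and (13),

$$(U(c)+2Rq)\big(\ddot c+\gamma_t(c)\dot c^2\big)\le-2R\,Z,\qquad Z=G+\xi_m\tilde Pz^2-\xi_cP_ty^2 .$$

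Both $D(m,c)$ and $D(c,m)$ are at most $K_1J^2/2$. As $P_t\ge0$, (12) gives

$$\frac Z{\xi_m}\ge A_t(y-z)^2-\frac{\overline UK_1J^2}{2(1-\theta)}(y^2+z^2)+\tilde Pz^2-P_ty^2 .$$

By (9) and (10),

$$\frac{J^2}{2}\left(\frac{\overline UK_1}{1-\theta}+M\right)=\frac{A_TJ^2\kappa}{2}\le A_t(1-\cos\omega).$$

For $t\ge2$, let $\nu=\sin((t-1)\omega)/\sin(t\omega)>0$. We obtain

$$\begin{aligned}\frac{Z}{A_t\xi_m}&\ge\big(\cos\omega-\sin\omega\cot(t\omega)\big)y^2-2yz+\big(\cos\omega+\sin\omega\cot((t-1)\omega)\big)z^2\\&=\nu y^2-2yz+z^2/\nu\ \ge\ 0.\end{aligned}$$

For $t=1$ we have $z=0$, and the same estimates give $Z/(A_1\xi_m)\ge(\cos\omega-\sin\omega\cot\omega)y^2=0$. In both cases $\ddot F=\phi_t'(c)(\ddot c+\gamma_t(c)\dot c^2)\le0$.

*Step 3: Composition.* Parametrize a segment in $\mathcal D_{t-1}$ by $\sigma$, and let $v(\sigma)=(x_1,\dots,x_{t-1},r(t))$. This map is Lipschitz. Its last component is affine, and the others are concave by the induction hypothesis. Taylor's theorem and Step 2 give

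$$F(v(\sigma+\epsilon))+F(v(\sigma-\epsilon))-2F(v(\sigma))\le\nabla F(v(\sigma))^\top\big(v(\sigma+\epsilon)+v(\sigma-\epsilon)-2v(\sigma)\big)+o(\epsilon^2).$$

The inner product is nonpositive, because $F$ is nondecreasing in each $x_s$. A continuous function whose upper symmetric second derivative is everywhere nonpositive is concave (Schwarz's criterion). Thus $F\circ v$ is concave, and so is its minimum with $\phi_t(C)$. ■

*Remark 1:* The cotangent weights follow the Legendre–Jacobi method of completing a second variation to a square. The resulting inequality is of the discrete Wirtinger type [12]. Step 1 quantifies the known concavity criterion for quasi-arithmetic means [13]. Step 3 is a local form of the composition principle for convex-monotone systems [14].

### C. Tightness

The remaining argument adapts the perturbation proofs of [1]–[3].

*Proof of Theorem 1:* Problem (8) is convex by Lemma 3 and the monotonicity of $h$. Its feasible set is compact, since the nodal inequalities bound $\mathbf p$ from below. A feasible point of (6) has $\hat{\mathbf c}=\mathbf c$, so it gives a feasible point of (8) with the same cost.

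Suppose that (8) is feasible. Take an optimal solution that minimizes $\Theta=\sum_{t,i}(p_i(t)+|r_i(t)|)$, and put $V_i=\sqrt{X_i}$. It suffices to show that this point satisfies (1)–(5).

*Lines.* If $W_{ij}(t)<V_i(t)V_j(t)$, raising $W_{ij}(t)$ preserves feasibility and lowers the cost. Hence $W_{ij}(t)=V_i(t)V_j(t)$ at every optimal solution.

*Batteries.* If $S(\hat m(t),r(t))>C$, then $r(t)>0$, because $\hat m(t)\le C$. A small decrease of $r(t)$ leaves $\hat{\mathbf c}$ unchanged, preserves feasibility and lowers $\Theta$. This is impossible, so $\hat c(t)=S(\hat m(t),r(t))$ throughout. By Lemma 1, (3)–(5) hold.

*Buses.* Suppose that $V_iI_i<p_i-r_i$ in some period. If $p_i>\underline p_i$, we can lower $p_i$ slightly. If $r_i<0$, we can raise $r_i$ slightly. Either change preserves feasibility, does not increase the cost and lowers $\Theta$. Therefore $p_i=\underline p_i$ and $r_i\ge0$, and the second alternative of Assumption 1 applies.

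It follows that $I_i<0$, so some neighbor $j$ has $V_i<V_j\le\overline V_j\le\overline V_i$. Raise $V_i$ slightly and update $\mathbf X$ and $\mathbf W$ accordingly. The inequality at bus $i$ remains strict, and $V_jI_j$ decreases at every neighbor. The transmission loss has derivative $2I_i<0$ with respect to $V_i$, which contradicts optimality. Hence (1) holds. ■

*Remark 2:* The setting of [1] has ideal batteries, $f=0$, $\underline p=-\infty$ and affine $h$. There $\kappa=0$, so (10) holds for every $T$. A leaking battery satisfies $\mathbf b\le\hat{\mathbf b}$. Hence the optimal values of (8), the SOCP of [1], the OPF problem of [1] and (6) form a nondecreasing sequence. Theorem 1 makes them equal, and its proof shows that the line cones are tight. This recovers [1, Theorem 1]. For general curves we do not claim that (8) is an SOCP. Its battery functions are evaluated by the recursion (7).

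*Remark 3:* Suppose that a memoryless battery must be full, $\underline c(t)=C$, at times that cut the horizon into blocks of at most $T_0$ periods. Its response restarts from $C$ at these times, so Lemma 3 applies to each block. For this battery, $T$ may be replaced by $T_0$ in (10), however long the horizon is.

## IV. ENERGY STORAGE COUPLING BEYOND THE THROUGHPUT BOUND

Fix a memoryless battery with $R>0$ and $\underline c\equiv0$, whose curve satisfies Assumption 2a) near $[0,C]$. Let its initial charge $c^0\in(0,C)$ satisfy $U''(c^0)>0$. For a throughput $Q$ and a horizon $T$, set $J=Q/T$ and $\overline r=-\underline r=\underline UJ-RJ^2$. Assumption 2 holds for large $T$. Define

$$Q_-=\frac\pi2\,\frac{U(0)}{\sqrt{U(C)\max_{[0,C]}U''}},\qquad Q_+=\frac\pi2\,\frac{U(c^0)}{U(0)}\sqrt{\frac{U(c^0)}{U''(c^0)}}.$$

As $T\to\infty$, the ratio of the left side of (10) to the right side tends to $Q/Q_-$. Thus (10) holds for large $T$ when $Q<Q_-$.

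*Theorem 2:* For this battery, let $Q>Q_+$ and fix any sufficiently large $T$. Then $\hat b(T)$ is not concave. Moreover, for some $\epsilon_0>0$ it is NP-hard to approximate the optimal value of (6) within $\epsilon_0|\mathcal N|$. This holds with load over-satisfaction, maximum degree three, separable piecewise linear $f$ and $h$, and only copies of this battery as storage.

*Proof:* *Step 1: Loss of concavity.* Write $U_0=U(c^0)$ and $U_0''=U''(c^0)$. Choose $Q'$ with

$$\frac\pi2\sqrt{U_0/U_0''}<Q'<Q\,U(0)/U_0 .$$

Let $c(t)$ alternate between $c^0$ and $c^0+Q'/T$. Then $|r(t)|=(1+o(1))U_0Q'/T$, so all limits in (5) hold strictly for large $T$.

The Jacobian of $\mathbf r\mapsto\mathbf c$ is triangular with a positive diagonal. Hence there is a straight line through this schedule on which $\dot c(t)=U(c(t))y_t$ at the schedule, where $y_t=\sin(\pi t/(2T))$. Since $m(t)=c(t-1)$, identity (11) reads

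$$\xi_c\,\ddot b(t)=\xi_m\,\ddot b(t-1)-2RG_t,\qquad \ddot b(0)=0.$$

Uniformly in $t$, we have $\xi_c=1+O(T^{-1})$ and $\xi_m/\xi_c=1+O(T^{-2})$. By (12),

$$G_t=U_0^2(y_t-y_{t-1})^2-\frac{U_0U_0''Q'^2}{2T^2}(y_t^2+y_{t-1}^2)+O(T^{-3}).$$

Therefore $\ddot b(T)=-2R\sum_tG_t+O(T^{-2})$, and

$$T\sum_tG_t\ \longrightarrow\ \frac{\pi^2U_0^2}{8}-\frac{U_0U_0''Q'^2}{2}<0.$$

So $\ddot b(T)>0$ for large $T$. Fix such a $T$.

*Step 2: Isolating one period.* Let $\mathbb B$ be the compact set of pairs $(\mathbf b,\mathbf r)$ allowed by (3)–(5), and define

$$\Psi(\mathbf u)=\min_{\mathbb B}\Big\{-b(T)+\Lambda\sum_t(r(t)-u_t)^+\Big\}.$$

As $\Lambda\to\infty$, compactness gives $\Psi(\mathbf u)\to\min_{\mathbb B}\{-b(T):\mathbf r\le\mathbf u\}$. Near the schedule of Step 1, monotonicity shows that this limit is $-\hat b(T)$ evaluated at $\mathbf u$. We can therefore fix an integer $\Lambda$ for which $\Psi$ is not convex. In each coordinate, $\Psi$ is nonincreasing and $\Lambda$-Lipschitz.

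Let $n$ be the largest index such that $\Psi$ is nonconvex in $(u_n,\dots,u_T)$ for some fixed $u_1,\dots,u_{n-1}$. Fix these values, and write $x=u_n$ and $\mathbf v=(u_{n+1},\dots,u_T)$. For each $x$, the function $\Psi$ is convex in $\mathbf v$. By conjugate duality,

$$\Psi=\max_{\boldsymbol\lambda\in[0,\Lambda]^{T-n}}\{\psi_{\boldsymbol\lambda}(x)-\boldsymbol\lambda^\top\mathbf v\},$$

where $\psi_{\boldsymbol\lambda}(x)=\inf_{\mathbf v}\{\Psi+\boldsymbol\lambda^\top\mathbf v\}$. Explicitly,

$$\psi_{\boldsymbol\lambda}(x)=\min_{\mathbb B}\Big\{-b(T)+\Lambda\sum_{t<n}(r(t)-u_t)^++\Lambda(r(n)-x)^++\sum_{t>n}\lambda_tr(t)\Big\}. \tag{14}$$

If every $\psi_{\boldsymbol\lambda}$ were convex, $\Psi$ would be convex in $(x,\mathbf v)$. Hence some $\psi=\psi_{\boldsymbol\lambda}$ is nonconvex. Being continuous, it lies strictly above its chord in the interior of some interval $[x_0,x_0+\Delta]$. Since $\psi$ is nonincreasing, this chord has slope $-\mu<0$. The function

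$$e(w)=\psi(x_0+\Delta w)-\psi(x_0)+\mu\Delta w$$

vanishes at $w=0$ and $w=1$ and is positive in between.

*Step 3: Reduction.* For some constant $\eta\in(0,1/2)$, it is NP-hard to estimate the independence number $\alpha$ of a 3-regular graph on $N$ vertices within $4\eta N$ [15]. Fix a rational $\epsilon>0$ that is at most $\mu\Delta$ and at most $\min_{[\eta,1/2]}e$. Let $\delta>0$ be a small rational number.

Create a bus for each vertex and for each edge of the graph. Join each edge bus to its two vertex buses by lines of conductance $Y=\Delta/(3\delta)$. Set all $\underline p_i(t)=-\infty$.

- A vertex bus has the battery, voltage range $[1-\delta,1]$ and $\overline p\ge\overline r$. Its battery cost is $-b(T)$. Its generation cost is $\Lambda(p-u_t)^+$ for $t<n$, $\Lambda(p-x_0)^+$ for $t=n$, and $\lambda_tp$ for $t>n$.
- An edge bus has no storage and its voltage is fixed at 1. For $t\ne n$ it has $\overline p(t)=0$ and no cost. In period $n$ it has $\overline p(n)=Y\delta$ and cost $(\mu-\epsilon/\Delta)p$.

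For $t\ne n$, the edge buses force all voltages to equal 1, so no power flows. In period $n$, put $w_v=(1-V_v)/\delta\in[0,1]$. The edge capacities say that $w_v+w_{v'}\le1$ for adjacent vertices.

Vertex $v$ imports $\Delta w_v(1-\delta w_v)$, and its three lines dissipate $\Delta\delta w_v^2$. The edge buses together cost $(\mu\Delta-\epsilon)\sum_vw_v$. By (14), the optimal value is within $(\Lambda+1)\Delta\delta N$ of

$$N\psi(x_0)+\min_{\mathbf w}\sum_v\big(e(w_v)-\epsilon w_v\big).$$

The indicator of a maximum independent set shows that the minimum is at most $-\epsilon\alpha$. Conversely, each term with $w_v\le1/2$ is at least $-\epsilon\eta$. The vertices with $w_v>1/2$ are independent, and each contributes at least $-\epsilon$. So the minimum is at least $-\epsilon(\alpha+\eta N)$.

All constants are independent of the graph. Choose $\delta$ with $(\Lambda+1)\Delta\delta\le\epsilon\eta$. Replace the finitely many cost coefficients, $Y$ and $\psi(x_0)$ by nearby rationals, keeping the edge capacity equal to $Y\delta$. This leaves the feasible pairs $(\mathbf w,\mathbf r)$ unchanged, and adds an error of at most $\epsilon\eta N$ if the rationals are close enough. An estimate of the optimal value within $\epsilon\eta N$ then gives $\alpha$ within $4\eta N$. The network has $5N/2$ buses, so $\epsilon_0=2\epsilon\eta/5$ suffices. ■

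*Remark 4:* As $c^0$ approaches a maximizer of $U''$, the ratio $Q_+/Q_-$ tends to a number that is at most $(U(C)/U(0))^2$. For a curve with $U''>0$ and a narrow charge window, this is arbitrarily close to 1. Multiplying the right side of (10) by any constant greater than one therefore admits NP-hard problems.

## V. EXAMPLES AND CASE STUDIES

### A. A convex voltage curve

Take the illustrative memoryless cell $U(c)=3.5+0.2c+0.45c^2$ with $C=1$, $R=0.32$ and $J=1/16$. With 15-minute periods, this is a four-hour battery with a 20 mV resistive drop at the current $J$. Here $\underline U\approx3.489$, $\overline U\approx4.221$ and $\kappa\approx0.319$. Condition (10) holds for $T\le44$, that is, for eleven hours on any network that satisfies Assumption 1. In the limit of Section IV, $Q_-\approx2.84$, while $Q_+\approx3.10$ for $c^0$ near zero.

### B. An S-shaped curve with charge recovery

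Consider the Nernst curve $U=U_*+\beta\ln(\zeta/(1-\zeta))$, where $\beta>0$ and the filling fraction $\zeta\in(0,1)$ is $c$ plus a constant. Direct differentiation gives

$$\beta\,(U/U')''=\frac{\beta(1-2\zeta)}{\zeta(1-\zeta)}-2U\le\frac\beta\zeta-2U.$$

If $\zeta\ge\beta/(2\underline U)$ on $\mathcal I$, then $K_2=M=0$. For every kernel in Assumption 2, diffusion then changes $\kappa$ only through the factor $(1+\chi)^T$.

### C. Curves with no horizon limit

If both $U$ and $U/U'$ are concave, then $K_1=K_2=0$ and $\kappa=0$. Condition (10) then holds for every horizon, and for every resistance and kernel allowed by Assumption 2. The power laws $U=U_*(c+c_*)^\gamma$ with $c_*>J$ and $0<\gamma\le1$ are examples.

## VI. CONCLUSION

We extended exact convex relaxation of dynamic OPF in resistive networks from linear storage to batteries with a nonlinear voltage curve, resistance and charge recovery. Under Assumptions 1 and 2, it suffices to bound the rated throughput in terms of the curvature of the voltage curve. The constant in this bound is optimal unless P = NP. Our converse uses memoryless batteries, and we do not claim that the memory terms in (9) are optimal. Line limits, and linear RC branches in series with a nonlinear voltage source, are not covered.
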